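\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\vs}{\mathbin{+_{\mathrm v}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bfseries Computing the resolvent of the sum of operators\\ beyond the range condition}
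\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting methods for the resolvent of the sum of two weakly monotone operators assume that the given point lies in $\ran(\Id+\omega(A+B))$. We present a method that converges strongly if and only if the resolvent of the \emph{variational} sum is defined at that point. Without knowing the regularity of the problem, it attains optimal rates when the range condition fails, the rate $o(1/n)$ with strongly convergent multipliers when it holds, and faster rates, up to linear, under H\"older continuity. We also show that the Douglas--Rachford and Peaceman--Rachford shadows can be unbounded when the range is dense, and that no correct deterministic method converges for all pairs of operators.
\end{abstract}

{\small
\noindent{\bfseries AMS Subject Classifications:} Primary: 47H05, 49M27; Secondary: 47J25, 65K10.

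\noindent{\bfseries Keywords:} Halpern iteration, Peaceman--Rachford algorithm, resolvent, strong convergence, variational sum, Yosida approximation.}

\section{Introduction}

This paper concerns the \emph{computation of $J_{\omega(A+B)}(r)$ from the resolvents of $A$ and $B$}, and in particular what can be computed without the \emph{range condition}
\begin{equation}\label{e:R}
r\in\ran(\Id+\omega(A+B)).\tag{R}
\end{equation}
This condition is hard to verify in the absence of a constraint qualification. It can fail when the problem has an evident answer, as for the normal cones of two tangent discs.

Under \eqref{e:R}, strongly convergent methods were given in \cite{BC08,Com09,AC19}. Dao and Phan \cite[Theorem~3.2]{DP20} treated weakly monotone operators by a family of Douglas--Rachford and Peaceman--Rachford iterations. They proved strong convergence of the shadows, weak convergence of the governing sequence in the averaged case, and linear convergence when $A$ is Lipschitz continuous; see \cite{ACT21,MV19} for related results. Matsushita \cite{Mat18} obtained the rate $O(1/n)$ from the acceleration of \cite{DY17}, again under \eqref{e:R}. Less is known without it. For subdifferentials of convex functions, Dykstra-type methods need only intersecting domains \cite{BC08}. For general operators, the strong convergence result of \cite{MS22} assumes that a shifted problem is solvable, which is \eqref{e:R} when the shift is zero. The methods of \cite{MT01,LN13} for the extended sum give weak convergence of averages under boundedness assumptions on enlargements.

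\emph{Our aim is to replace \eqref{e:R} in the theorem of Dao and Phan by a necessary and sufficient condition, and to strengthen each of its three conclusions.} The condition is $r\in\ran(\Id+\omega(A\vs B))$, where $A\vs B$ is the variational sum of Attouch, Baillon, and Th\'era \cite{ABT94}. This requires a change of the iteration, and we prove that a change is unavoidable. We follow the Yosida path of Brezis, Crandall, and Pazy \cite{BCP70}, whose use in splitting goes back at least to \cite{MP93}, by restarted Halpern steps \cite{Lie21,Kim21}. These ingredients are known. What we add is a pair of rules for the regularization parameter and the step size, the resulting theorem, and three results on its sharpness.

Section~\ref{s:prep} collects the tools. The method, its analysis, and the sharpness results occupy Section~\ref{s:main}. Section~\ref{s:appl} treats proximity operators, best approximation, and a transport equation.

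\section{Preparation}\label{s:prep}

Let $X$ be a real Hilbert space. Our notation is that of \cite{BC17}; in particular, $J_M:=(\Id+M)^{-1}$ and $R_M:=2J_M-\Id$, while $N_C$ and $P_C$ are the normal cone and the projector of a closed convex set $C$. For $\alpha\in\RR$, we call $M\colon X\rightrightarrows X$ \emph{maximally $\alpha$-monotone} if $M-\alpha\Id$ is maximally monotone.

We use the following properties of a maximally monotone operator $M$ \cite[Chapters~20--25]{BC17}. Its values are closed and convex, and its graph is sequentially closed in the strong$\times$weak topology. The maps $J_M$, $\Id-J_M$, and $R_M$ are nonexpansive on $X$, and $J_{\lambda M}p\to p$ as $\lambda\downarrow0$ if $p\in\overline{\dom}\,M$. If $M$ is strongly monotone, it has exactly one zero. Adding a continuous monotone map $X\to X$ preserves maximality.

For $\lambda\geq0$, the \emph{Yosida approximation} $M^\lambda$ has graph $\{(a+\lambda u,u)\mid (a,u)\in\gra M\}$. Thus $M^0=M$, and $M^\lambda$ is a $\lambda$-cocoercive map on $X$ if $\lambda>0$. The \emph{variational sum} \cite{ABT94} of maximally monotone operators $M_1,M_2$ is defined as follows: $(p,p^*)\in\gra(M_1\vs M_2)$ if, for every sequence $(\lambda_n,\lambda_n')\to(0,0)$ in $\RR_+^2\smallsetminus\{(0,0)\}$, there are points of $\gra(M_1^{\lambda_n}+M_2^{\lambda_n'})$ converging strongly to $(p,p^*)$. For maximally $\alpha$- and $\beta$-monotone operators $A$ and $B$, we set
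\[
A\vs B:=\big((A-\alpha\Id)\vs(B-\beta\Id)\big)+(\alpha+\beta)\Id .
\]

\begin{lemma}[Halpern iteration]\label{l:halpern}
Let $T\colon X\to X$ be nonexpansive, let $x^*\in\Fix T$ and $x_0\in X$, and set $x_{i+1}:=\frac1{i+2}x_0+\frac{i+1}{i+2}Tx_i$. Then, for all $i\in\NN$,
\[
\|x_i-Tx_i\|\leq\frac{2\|x_0-x^*\|}{i+1}\quad\text{and}\quad\|x_i-x_0\|\leq i\|x_0-Tx_0\|.
\]
\end{lemma}
\begin{proof}
The first bound is \cite[Theorem~2.1]{Lie21}. The second follows by induction from $\|x_{i+1}-x_0\|\leq\|Tx_i-x_0\|\leq\|x_i-x_0\|+\|Tx_0-x_0\|$.
\end{proof}

\section{Main results}\label{s:main}

From now on, $A$ and $B$ are maximally $\alpha$- and $\beta$-monotone, $\omega>0$, $\alpha+\beta>-1/\omega$, and $r\in X$ is \emph{arbitrary}. As in \cite{DP20}, choose $\sigma,\tau\in\RR$ and $r_A,r_B\in X$ with
\[
\sigma+\tau=1/\omega,\qquad r_A+r_B=r/\omega,\qquad\mu:=\alpha+\sigma>0,\qquad\beta+\tau\geq0,
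\]
and put
\[
\bar A:=\mu^{-1}(A+\sigma\Id-r_A)\quad\text{and}\quad\bar B:=\mu^{-1}(B+\tau\Id-r_B).
\]
Then $\bar A$ is maximally $1$-monotone, $\bar B$ is maximally monotone, and $J_{\omega(A+B)}(r)$ is the set of zeros of $\bar A+\bar B$. Whenever $\gamma>0$ and $\mu+\gamma\sigma>0$, hence for all small $\gamma$,
\[
J_{\gamma\bar A}\,x=J_{\frac{\gamma}{\mu+\gamma\sigma}A}\Big(\frac{\mu x+\gamma r_A}{\mu+\gamma\sigma}\Big),
\]
and likewise for $\bar B$ with $(\tau,r_B)$. The iteration of Dao and Phan is
\begin{equation}\label{e:DP}
x_{n+1}:=(1-\kappa)x_n+\kappa R_{\gamma\bar B}R_{\gamma\bar A}x_n,\qquad\gamma>0,\quad\kappa\in\left]0,1\right],
\end{equation}
with shadows $J_{\gamma\bar A}x_n$. Their further parameters $\theta$ and $q$ amount to the substitution $x\mapsto\theta x-q$ and are omitted.

By a \emph{quadruple} we mean $(a,u,b,v)$ with $u\in\bar Aa$ and $v\in\bar Bb$. Its \emph{residuals} are always written
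\[
e:=u+v\quad\text{and}\quad d:=b-a.
\]
For two quadruples, monotonicity gives
\[
\|a-a'\|^2\leq\scal{a-a'}{u-u'}+\scal{b-b'}{v-v'}=\scal{a-a'}{e-e'}+\scal{d-d'}{v-v'},
\]
and therefore
\begin{equation}\label{e:basic}
\|a-a'\|^2\leq\|e-e'\|^2+2\scal{d-d'}{v-v'}.
\end{equation}
For $t>0$, let $p_t$ be the unique zero of $\bar A+\bar B^{t^2}$ and let $w_t:=\bar B^{t^2}p_t$. We call $(p_t,-w_t,p_t-t^2w_t,w_t)$ the \emph{path quadruple} at $t$, and define
\[
\Delta_t(a,v):=\big(\|a-p_t\|^2+t^2\|v-w_t\|^2\big)^{1/2}.
\]
Comparing any quadruple with the path quadruple in \eqref{e:basic}, we get
\[
\|a-p_t\|^2\leq\|e\|^2+2\scal{d+t^2v}{v-w_t}-2t^2\|v-w_t\|^2,
\]
so Young's inequality yields the error bound
\begin{equation}\label{e:EB}
\Delta_t(a,v)^2\leq\|e\|^2+t^{-2}\|d+t^2v\|^2.
\end{equation}
The next proposition adapts results of \cite{BCP70,ABT94} to our setting.

\begin{proposition}[resolvent via the Yosida path]\label{p:path}
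The following hold, with limits in $t$ taken as $t\downarrow0$:
\begin{enumerate}
\item\label{p:var} $p\in J_{\omega(A\vs B)}(r)$ if and only if $p_t\to p$ and $t^2w_t\to0$.
\item\label{p:closure} If $r\in\overline{\ran}(\Id+\omega(A+B))$, then $p_t$ converges and $tw_t\to0$.
\item\label{p:bounded} If a sequence of quadruples has $e_n\to0$, $d_n\to0$, and $(v_n)$ bounded, then \eqref{e:R} holds, $a_n\to p:=J_{\omega(A+B)}(r)$, and all weak cluster points of $(v_n)$ lie in the multiplier set $W:=\bar Bp\cap(-\bar Ap)$.
\item\label{p:range} If \eqref{e:R} holds and $p,W$ are as in \ref{p:bounded}, then $w_t\to P_W0$ and $\|p_t-p\|=o(t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:var}: Let $A_0:=A-\alpha\Id$, $B_0:=B-\beta\Id$, and $p^*:=(r-p)/\omega-(\alpha+\beta)p$. The left-hand condition says that $(p,p^*)\in\gra(A_0\vs B_0)$. Quadruples correspond to pairs $(a,\tilde u)\in\gra A_0$, $(b,\tilde v)\in\gra B_0$ through
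\[
\mu u=\tilde u+\mu a-r_A,\qquad\mu v=\tilde v+(\beta+\tau)b-r_B.
\]
If $a\to p$ and $b\to p$, then $\tilde u-\mu u$ and $\tilde v-\mu v$ stay bounded, and $e\to0$ is equivalent to $\tilde u+\tilde v\to p^*$. We suppress sequence indices below.

Suppose that $(p,p^*)\in\gra(A_0\vs B_0)$. The parameters $(1/n,0)$ show that $p\in\overline{\dom}\,B_0$. Let $t\to0$ along any sequence and use the parameters $(0,\lambda)$ with $\lambda:=t^2/\mu$. We obtain quadruples with $a=b+\lambda\tilde v\to p$ and $\tilde u+\tilde v\to p^*$. Then $b=J_{\lambda B_0}a\to p$, so $e\to0$, $d\to0$, and $d+t^2v=\lambda(\mu v-\tilde v)=O(t^2)$. Thus $t^2v\to0$ and, by \eqref{e:EB}, $\Delta_t(a,v)\to0$. Hence $p_t\to p$ and $t^2w_t\to0$.

Conversely, assume these two limits. Let $(\lambda,\lambda')\to(0,0)$ in $\RR^2_+\smallsetminus\{(0,0)\}$ and take the path quadruple at $t:=\sqrt{\mu(\lambda+\lambda')}$. Then $a,b\to p$, $\tilde u+\tilde v\to p^*$, $\tilde u=-\mu w_t+O(1)$, and $\tilde v=\mu w_t+O(1)$. Consequently, $c_1:=a+\lambda\tilde u$ and $c_2:=b+\lambda'\tilde v$ satisfy $c_1\to p$ and $c_2-c_1=O(t^2)$. As $A_0^\lambda+B_0^{\lambda'}$ is maximally monotone, there are $c\in X$, $\hat u\in A_0^\lambda c$, and $\hat v\in B_0^{\lambda'}c$ with
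\[
c+\hat u+\hat v=c_1+\tilde u+\tilde v.
\]
Put $y_1:=\tilde u-\hat u$ and $y_2:=\tilde v-\hat v$, so that $y_1+y_2=c-c_1$. Adding the inequalities $\lambda\|y_1\|^2\leq\scal{c_1-c}{y_1}$ and $\lambda'\|y_2\|^2\leq\scal{c_2-c}{y_2}$ gives
\[
\|c-c_1\|^2+\lambda\|y_1\|^2+\lambda'\|y_2\|^2\leq\scal{c_2-c_1}{y_2}.
\]
For $\lambda\leq1/2$ we have $\lambda\|y_2\|^2\leq2\lambda\|y_1\|^2+\|c-c_1\|^2$, whence
\[
\|c-c_1\|^2\leq2\|c_2-c_1\|\|y_2\|-(\lambda+\lambda')\|y_2\|^2\leq\frac{\|c_2-c_1\|^2}{\lambda+\lambda'}=O(t^2).
\]
Therefore $(c,\hat u+\hat v)\to(p,p^*)$, as required.

\ref{p:closure}: Each $r'\in\ran(\Id+\omega(A+B))$ provides a quadruple with $d=0$ and $e=(r'-r)/(\omega\mu)$. By \eqref{e:EB}, both $\limsup\|p_t-a\|$ and $\limsup t\|w_t\|$ are at most $\|e\|$, which can be made arbitrarily small. So $(p_t)$ is Cauchy and $tw_t\to0$.

\ref{p:bounded}: By \eqref{e:basic}, $(a_n)$ is Cauchy. Pass to the limit in $e_n-v_n\in\bar Aa_n$ and $v_n\in\bar Bb_n$ along a weakly convergent subsequence of $(v_n)$.

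\ref{p:range}: Let $w:=P_W0$. Applying \eqref{e:basic} to the path quadruple and $(p,-w,p,w)$ gives
\[
\|p_t-p\|^2\leq2t^2\scal{w_t}{w-w_t}.
\]
Hence $\|w_t\|\leq\|w\|$. By \ref{p:bounded}, the only possible weak cluster point of $w_t$ is $w$, and the norm bound makes the convergence strong. The displayed inequality now gives $\|p_t-p\|=o(t)$.
\end{proof}

We turn to the method. Let $0<t\leq\gamma\leq1$. A \emph{$(t,\gamma)$-pass from $(a^\circ,v^\circ)\in X^2$} starts at $x^0:=a^\circ-\gamma v^\circ$ and computes, for $0\leq i<m:=\lceil16/\gamma\rceil$,
\begin{equation}\label{e:pass}
\begin{aligned}
a^i&:=J_{\gamma\bar A}\,x^i, & u^i&:=(x^i-a^i)/\gamma,\\
b^i&:=J_{(\gamma+t^2)\bar B}(2a^i-x^i), & v^i&:=(2a^i-x^i-b^i)/(\gamma+t^2),\\
x^{i+1}&:=\tfrac1{i+2}x^0+\tfrac{i+1}{i+2}(2a^i-x^i-2\gamma v^i).
\end{aligned}
\end{equation}
Its output is the quadruple with index $m-1$.

\begin{lemma}[effect of one pass]\label{l:pass}
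The output of a pass satisfies
\[
d+t^2v=-\gamma e,\qquad\|e\|\leq\tfrac1{16}\big(\|a^\circ-p_t\|+\gamma\|v^\circ-w_t\|\big),\qquad\Delta_t(a,v)\leq\sqrt2\,\frac\gamma t\|e\|.
\]
In particular, $\Delta_t(a,v)\leq\frac18\Delta_t(a^\circ,v^\circ)$ if $\gamma=t$.
\end{lemma}
\begin{proof}
We have $b^i+t^2v^i+\gamma v^i=2a^i-x^i=a^i-\gamma u^i$, which is the first claim. Since $v^i=\bar B^{t^2}(b^i+t^2v^i)$, it also shows that the nonexpansive map $T:=R_{\gamma\bar B^{t^2}}R_{\gamma\bar A}$ satisfies
\[
Tx^i=2a^i-x^i-2\gamma v^i=x^i-2\gamma(u^i+v^i).
\]
Thus \eqref{e:pass} is the Halpern iteration of $T$, and $p_t-\gamma w_t\in\Fix T$. Lemma~\ref{l:halpern} and $m\gamma\geq16$ give the second claim. The third follows from the first and \eqref{e:EB}, and the last from the second and third.
\end{proof}

Choose $(a_0,v_0)\in X^2$ and $t_0=\gamma_0\in\left]0,1/3\right]$. \emph{Stage $k\in\NN$} of the method has two steps.
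\begin{enumerate}[label=(S\arabic*)]
\item With the convention $1/0=+\infty$, set
\[
t_{k+1}:=t_k-\min\Big\{\frac{t_k}2,\ \frac1{|\log t_k|\,\|v_k\|}\Big\}.
\]
\item For $j=0,1,\dots$, put $\gamma:=\max\{2^{-j}\gamma_k,t_{k+1}\}$ and run a $(t_{k+1},\gamma)$-pass from $(a_k,v_k)$, until
\[
\gamma=t_{k+1}\quad\text{or}\quad\gamma|\log\gamma|\,\|e\|\leq t_{k+1}^2.
\]
Denote the accepted step size by $\gamma_{k+1}$ and the accepted output by $(a_{k+1},u_{k+1},b_{k+1},v_{k+1})$.
\end{enumerate}
Rule (S1) slows down where the path may move quickly, and (S2) keeps the step size large when the operators allow it. Let $n_k$ be the number of resolvent evaluations in stages $0,\dots,k$. This counts all work done until $a_k$ is replaced, so the rates below hold for the current iterate at any time.

We say that $M$ is \emph{$\nu$-H\"older at $p$} if there are $g\in X$ and $L\geq0$ such that $\|y-g\|\leq L\|x-p\|^\nu$ for all $(x,y)\in\gra M$ with $x$ near $p$.

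\begin{theorem}[resolvent of variational sum of $\alpha$- and $\beta$-monotone operators]\label{t:main}
Let $A$ and $B$ be maximally $\alpha$- and $\beta$-monotone with $\alpha+\beta>-1/\omega$, and let $r\in X$. The sequences generated by \textup{(S1)--(S2)} have the following properties:
\begin{enumerate}
\item\label{t:iff} $(a_k)$ and $(b_k)$ converge strongly to a common point $p$ if and only if
\[
r\in\ran\big(\Id+\omega(A\vs B)\big),
\]
and then $p=J_{\omega(A\vs B)}(r)$. This is the case for every $r\in\overline{\ran}(\Id+\omega(A+B))$.
\item\label{t:rate} If, for some $p\in X$ and $s\in\left]0,1\right]$,
\begin{equation}\label{e:source}
\|p_t-p\|+t\|w_t\|=O(t^s)\quad\text{as }t\downarrow0,
\end{equation}
then $\|a_k-p\|=O(n_k^{-s})$.
\item\label{t:dual} If \eqref{e:R} holds and $p=J_{\omega(A+B)}(r)$, then $\|a_k-p\|=o(1/n_k)$ and $(v_k)$ converges strongly to some $w\in W$. If \eqref{e:R} fails, then $\|v_k\|\to+\infty$.
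\item\label{t:holder} Suppose that \eqref{e:R} holds and that $A$ or $B$ is $\nu$-H\"older at $p$. If $0<\nu<1$, then
\[
\|a_k-p\|=O\Big(\Big(\frac{\log n_k}{n_k}\Big)^{1/(1-\nu)}\Big).
\]
If $\nu=1$, then $\|a_k-p\|+\|v_k-w\|=O(q^{n_k})$ for some $q\in\left]0,1\right[$.
\end{enumerate}
\end{theorem}
\begin{proof}
By construction, $t_k/2\leq t_{k+1}<t_k$ and $t_{k+1}\leq\gamma_{k+1}\leq\gamma_k\leq1/3$. In particular, the logarithms in (S1)--(S2) exceed $1$ in absolute value. A pass costs at most $34/\gamma$ evaluations, and the reciprocals of the step sizes tried in stage $k$ add up to at most $3/\gamma_{k+1}$. Hence
\begin{equation}\label{e:cost}
n_k\leq102\sum_{j=1}^{k+1}\frac1{\gamma_j}.
\end{equation}
Set
\[
E_k:=\Delta_{t_k}(a_k,v_k)\quad\text{and}\quad G_k:=\sup_{t\in[t_{k+1},t_k]}\Delta_t(p_{t_k},w_{t_k}).
\]
The triangle inequality gives
\begin{equation}\label{e:between}
\Delta_t(a_k,v_k)\leq E_k+G_k\quad\text{for all }t\in[t_{k+1},t_k].
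\end{equation}
Applying Lemma~\ref{l:pass} to each of the two ways in which (S2) can stop, we obtain
\begin{align}
E_{k+1}&\leq\tfrac18(E_k+G_k)+\frac{\sqrt2\,t_{k+1}}{|\log\gamma_{k+1}|},\label{e:rec}\\
\gamma_{k+1}\|e_{k+1}\|&\leq t_{k+1}\max\{t_{k+1},E_k+G_k\}.\label{e:res}
\end{align}
By \eqref{e:EB}, $\Delta_t(p_{t_k},w_{t_k})\leq(t_k^2-t^2)\|w_{t_k}\|/t$ for $t\leq t_k$. Since $\|w_{t_k}\|\leq\|v_k\|+E_k/t_k$, rule (S1) yields
\begin{equation}\label{e:drift}
G_k\leq3(t_k-t_{k+1})\|w_{t_k}\|\leq\frac3{|\log t_k|}+\frac32E_k.
\end{equation}
Therefore $E_{k+1}\leq\frac5{16}E_k+1/|\log t_k|+\sqrt2\,t_k$, and $(E_k)$ is bounded.

Suppose that $t_\infty:=\inf t_k>0$. Applying \eqref{e:EB} to one fixed quadruple shows that $w_t$ is bounded on $[t_\infty,t_0]$. Then $(v_k)$ is bounded and the decrements in (S1) are bounded away from zero, which is absurd. So $t_k\to0$, and the last recursion, \eqref{e:drift}, and \eqref{e:res} give, for every $r$,
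\begin{equation}\label{e:track}
E_k\to0,\qquad G_k\to0,\qquad e_k\to0,\qquad d_k+t_k^2v_k=-\gamma_ke_k\to0.
\end{equation}

\ref{t:iff}: If $p_t\to p$ and $t^2w_t\to0$, then \eqref{e:track} gives $a_k\to p$, $t_k^2v_k\to0$, and $d_k\to0$. Conversely, if $a_k\to p$ and $b_k\to p$, then $t_k^2v_k\to0$. The intervals $[t_{k+1},t_k]$ cover $\left]0,t_0\right]$, so \eqref{e:between} and \eqref{e:track} give $p_t\to p$ and $t^2w_t\to0$. Now use Proposition~\ref{p:path}\ref{p:var}--\ref{p:closure}.

\ref{t:rate}: By \eqref{e:source} and the triangle inequality, $G_k=O(t_k^s)$. Then \eqref{e:rec} gives $E_{k+1}/t_{k+1}^s\leq\frac14E_k/t_k^s+O(1)$. Thus $E_k=O(t_k^s)$ and
\[
\|a_k-p\|+t_k\|v_k\|=O(t_k^s).
\]
It follows that $t_k|\log t_k|\,\|v_k\|\to0$, so $t_{k+1}=t_k/2$ for large $k$. By \eqref{e:cost}, $n_k=O(1/t_k)$, and the rate follows.

\ref{t:dual}: If $(v_k)$ has a bounded subsequence, then \eqref{e:R} holds by \eqref{e:track} and Proposition~\ref{p:path}\ref{p:bounded}. This proves the last assertion.

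Now assume \eqref{e:R}. By Proposition~\ref{p:path}\ref{p:range}, $G_k=o(t_k)$ and \eqref{e:source} holds with $s=1$. So $t_k$ is eventually halved at each stage, $E_k=O(t_k)$, $n_k=O(1/t_k)$, and $(v_k)$ is bounded. With \eqref{e:res}, this gives
\begin{equation}\label{e:small}
\gamma_k\|e_k\|=O(t_k^2)\quad\text{and}\quad\|d_k\|=O(t_k^2).
\end{equation}
If $\gamma_k\to0$, then \eqref{e:rec} gives $E_{k+1}/t_{k+1}\leq\frac14E_k/t_k+o(1)$. Hence $E_k=o(t_k)$, so $v_k\to P_W0$ and $\|a_k-p\|=o(t_k)=o(1/n_k)$.

Otherwise $\gamma_k$ equals a constant $\gamma$ for large $k$. Then $n_k=O(k)$ and $\|a_k-p\|=O(2^{-k})=o(1/n_k)$. Consider the pass in stage $k$, with its map $T$ and $t=t_{k+1}$. Put $x:=a_k+\gamma u_k$ and $c:=b_k+t^2v_k$. By \eqref{e:small},
\[
x=x^0+O(t_k^2),\qquad R_{\gamma\bar A}x=c+\gamma v_k+O(t_k^2),\qquad R_{\gamma\bar B^{t^2}}(c+\gamma v_k)=c-\gamma v_k=x^0+O(t_k^2).
\]
Thus $\|x^0-Tx^0\|=O(t_k^2)$. Since $m$ is constant, Lemma~\ref{l:halpern} and the nonexpansiveness of $\Id-J_{\gamma\bar A}$ give $\gamma\|u_{k+1}-u_k\|\leq\|x^{m-1}-x\|=O(4^{-k})$. So $v_k=e_k-u_k$ converges strongly, and its limit lies in $W$ by Proposition~\ref{p:path}\ref{p:bounded}.

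\ref{t:holder}: Below, $k$ is large and the positive constants $K_i$ do not depend on $k$. One of $\bar A,\bar B$ is $\nu$-H\"older at $p$, say with constant $L$. In either case, every quadruple with $a,b$ near $p$ satisfies
\[
\|v-w\|\leq\|e\|+L(\|a-p\|+\|d\|)^\nu.
\]
Put $\delta_k:=t_k^{2/(2-\nu)}$, so that $t_k^2=\delta_k^{2-\nu}\leq\delta_k$. Consider either $(a_k,u_k,b_k,v_k)$ or the path quadruple at $t_{k+1}$. Both have $\|d\|=O(t_k^2)$ and $\|e\|\leq 1$. Comparison with $(p,-w,p,w)$ in \eqref{e:basic}, followed by Young's inequality, yields
\[
\|a-p\|^2\leq\|e\|^2+2\|d\|\|e\|+2L\|d\|(\|a-p\|+\|d\|)^\nu\leq2\|e\|^2+\tfrac12\|a-p\|^2+O(\delta_k^2).
\]
Hence both quadruples satisfy
\begin{equation}\label{e:holder}
\|a-p\|\leq2\|e\|+K_1\delta_k\quad\text{and}\quad\|v-w\|\leq K_1(\|e\|+\delta_k)^\nu.
\end{equation}
Let $\Gamma_k:=\delta_k^{1-\nu}/(2K_1)$. For $\gamma\leq\Gamma_k$, \eqref{e:holder} gives
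\[
\|a_k-p_{t_{k+1}}\|\leq2\|e_k\|+2K_1\delta_k\quad\text{and}\quad\gamma\|v_k-w_{t_{k+1}}\|\leq\|e_k\|+\delta_k.
\]
By Lemma~\ref{l:pass}, each pass in stage $k$ with $\gamma\leq\Gamma_k$ therefore has
\begin{equation}\label{e:trial}
\|e\|\leq\tfrac3{16}\|e_k\|+K_2\delta_k.
\end{equation}
If $\gamma_{k+1}>\Gamma_k$, then $\|e_{k+1}\|=O(t_k^2/\Gamma_k)=O(\delta_k)$ by \eqref{e:small}. So in all cases $\|e_{k+1}\|\leq\frac3{16}\|e_k\|+O(\delta_k)$. As $\delta_{k+1}\geq\delta_k/4$, we conclude with \eqref{e:holder} that
\begin{equation}\label{e:delta}
\|e_k\|=O(\delta_k),\qquad\|a_k-p\|=O(\delta_k),\qquad\|v_k-w\|=O(\delta_k^\nu).
\end{equation}
The right-hand side of \eqref{e:trial} is thus $O(\delta_k)$, while $t_{k+1}^2=\delta_k^{2-\nu}/4$. It follows that every step size rejected in stage $k$, whether or not it exceeds $\Gamma_k$, satisfies
\[
\gamma|\log\gamma|\geq K_3\delta_k^{1-\nu}.
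\]
Moreover, either $\gamma_{k+1}=\gamma_k$ or $\gamma_{k+1}$ is at least half of a rejected step size.

If $\nu=1$, then $(\gamma_k)$ is bounded away from zero. So $n_k=O(k)$ and $\delta_k=O(4^{-k})$, and \eqref{e:delta} gives linear convergence. If $\nu<1$, then $|\log\gamma|\leq|\log t_{k+1}|=O(k)$ gives $1/\gamma_{k+1}=O(k\delta_k^{\nu-1})$. Since $\delta_k^{\nu-1}$ grows geometrically, \eqref{e:cost} gives $n_k\leq M_k:=K_4k\delta_k^{\nu-1}$. The function $(\log x)/x$ decreases for $x\geq3$, so
\[
\frac{\log n_k}{n_k}\geq\frac{\log M_k}{M_k}\geq K_5\delta_k^{1-\nu}.
\]
Together with \eqref{e:delta}, this completes the proof.
\end{proof}

\begin{remark}
We compare Theorem~\ref{t:main} with \cite[Theorem~3.2]{DP20}.
\begin{enumerate}
\item The hypothesis \eqref{e:R} is replaced by an exact condition. It holds for every $r$ if the closure of $A+B$ is maximally $(\alpha+\beta)$-monotone. It can also hold outside the closure of the range; see Example~\ref{ex:transport}.
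\item Under \eqref{e:R} and for any $\gamma>0$, the sequence $(a_k-\gamma v_k)$ converges \emph{strongly} to $p-\gamma w\in\Fix R_{\gamma\bar B}R_{\gamma\bar A}$. In \cite{DP20}, such a fixed point is obtained in general as a weak limit.
\item For linear convergence, a Lipschitz estimate at the single point $p$, for either operator, suffices.
\item The method stores a fixed number of vectors and does not use $s$, $\nu$, or $L$. Like that of \cite{Mat18}, and unlike \eqref{e:DP}, it evaluates resolvents with varying parameters. The constants in the rates depend on the problem, and we do not claim that the rates in \ref{t:holder} are optimal.
\end{enumerate}
\end{remark}

Three results show in what sense the theorem is sharp. First, no choice of parameters in \eqref{e:DP} allows \eqref{e:R} to be weakened even to $r\in\overline{\ran}(\Id+\omega(A+B))$. The construction uses the polynomials from Fej\'er's example of a divergent Fourier series \cite[Chapter~VIII]{Zyg59}.

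\begin{proposition}[unbounded shadows]\label{p:diverge}
Let $\alpha=\beta=0$, and fix $\sigma>0$, $\tau\geq0$, $\omega=1/(\sigma+\tau)$, $\gamma>0$, and $\kappa\in\left]0,1\right]$. There are a separable Hilbert space $X$, maximally monotone operators $A,B$ with linear graphs, and $r\in X$ such that $\ran(\Id+\omega(A+B))$ is dense and the shadows of \eqref{e:DP} are unbounded for every $x_0$ and every admissible $(r_A,r_B)$.
\end{proposition}
\begin{proof}
Changing $(r_A,r_B)$ translates the orbits of \eqref{e:DP} without changing their shadows, and any two orbits stay at bounded distance. It is therefore enough to treat $r_A=0$ and one starting point.

We first build a finite-dimensional block for each integer $m\geq1$. Let $h_j:=c_0/(m-j)$ for $0\leq j\leq2m$, $j\neq m$, and $h_j:=0$ otherwise. On $\ell^2(\NN)$, define $(Hy)_i:=\sum_jh_jy_{i+j}$ and $h(y):=(Hy)_0$. By Parseval's identity,
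\[
\|H\|\leq2c_0\sup_{\phi\in\RR}\Big|\sum_{j=1}^m\frac{\sin j\phi}j\Big|.
\]
These sine sums are bounded uniformly in $m$ and $\phi$ \cite{Zyg59}, so we may fix $c_0>0$ with $\|H\|\leq1/2$ for all $m$. Then $|y|_*^2:=\|y\|^2-\|Hy\|^2$ defines an equivalent Hilbert norm. For $\xi\in\RR$, let $S(\xi,y):=(\xi,y_0,y_1,\dots)$. Since $HS(\xi,y)=S\big(h(S(\xi,y)),Hy\big)$,
\begin{equation}\label{e:iso}
h(S(\xi,y))^2+|S(\xi,y)|_*^2=\xi^2+|y|_*^2.
\end{equation}
Let $Y$ be the Hilbert quotient of $(\ell^2,|\cdot|_*)$ by $\{y\mid y_0=\dots=y_{2m}=0\}$. Both $S$ and $h$ pass to $Y$, where \eqref{e:iso} holds with ``$\leq$''. Hence
\[
U(\xi,\zeta,y):=\big(0,\ h(S(\xi,y)),\ -S(\xi,y)\big)
\]
is linear and nonexpansive on $X_m:=\RR\times\RR\times Y$.

Put $\eta:=1/(1+\gamma)$. Let $A$ be the maximally monotone operator with $R_{(\gamma\eta/\sigma)A}=U$, and let $B:=N_{\RR\times\RR\times\{0\}}+\sigma\Id$. Their domains are subspaces of a finite-dimensional space, so $A+B$ is maximally monotone and $\Id+\omega(A+B)$ is onto. Let $c:=1+\tau/\sigma$ and $\rho:=(1-\gamma c)/(1+\gamma c)\in\left]-1,1\right[$. For $r=(r_1,0,0)$,
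\[
J_{\gamma\bar A}=\frac\eta2(\Id+U),\qquad R_{\gamma\bar B}(\xi,\zeta,y)=\Big(\rho\xi+\frac{2\gamma r_1}{\omega\sigma(1+\gamma c)},\ \rho\zeta,\ -y\Big).
\]
Given $\xi>0$, start at $(\xi,0,0)$ and take $r_1:=\omega\sigma(1+\gamma c)(1+\rho(1-\eta))\xi/(2\gamma)$. The iterates then have the form $(\xi,\zeta_n,y^{(n)})$. With $\varepsilon:=\kappa\eta\in\left]0,1\right[$ and $g_n:=h(S(\xi,y^{(n)}))$, the second coordinate of the shadow is $z_n=\eta(\zeta_n+g_n)/2$, and
\[
\zeta_{n+1}=(1-\kappa-\kappa\rho)\zeta_n+2\kappa\rho z_n,\qquad y^{(n+1)}=(1-\varepsilon)y^{(n)}+\varepsilon S(\xi,y^{(n)}).
\]
As $|1-\kappa-\kappa\rho|<1$, the first recursion shows that $\sup_n|g_n|\leq K\sup_n|z_n|$ with $K$ independent of $m$. The second gives
\[
g_n=\xi\,\mathbb E(h_0+\dots+h_{Z_n}),
\]
where $Z_n$ is binomial with parameters $(n,\varepsilon)$. For every $l\in\NN$,
\[
h_0+\dots+h_l\geq c_0\Big(\sum_{j=1}^m\frac1j-\sum_{j=1}^{|l-m|}\frac1j\Big)\geq c_0\big(\log m-1-\log(1+|l-m|)\big).
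\]
For $n=\lceil m/\varepsilon\rceil$, the variable $Z_n$ has mean in $[m,m+1]$ and variance at most $m+1$, so $\mathbb E|Z_n-m|\leq1+\sqrt{m+1}$. Jensen's inequality gives $g_n\geq\frac13c_0\xi\log m$ for large $m$.

Finally, take the Hilbert direct sum of the blocks with $m=2^{i^2}$ and $\xi=1/i$, $i\geq1$. The starting point and $r$ are square summable, and the operators are maximally monotone with resolvents acting blockwise. The range of $\Id+\omega(A+B)$ contains every block and is thus dense. Since $\xi\log m=i\log2\to+\infty$, the shadows are unbounded.
\end{proof}

Second, some condition on $r$ is needed for any deterministic method, even if $0\in A0\cap B0$. We use a resisting oracle in the sense of \cite{NY83}. With $B$ and $r$ fixed, a \emph{deterministic method} produces an infinite sequence of outputs, each after finitely many queries $(\gamma,x)\mapsto J_{\gamma A}x$. Queries and outputs may depend arbitrarily on the earlier answers.

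\begin{proposition}[no method converges always]\label{p:impossible}
Let $X$ be infinite-dimensional, $\|r\|=1$, $V:=\RR r$, $B:=N_V$, and $\omega=1$. Let $\mathcal A$ be the class of maximally monotone $A$ with $0\in A0$. Suppose that the outputs of a deterministic method converge weakly to $J_{A+B}(r)$ for each $A\in\mathcal A$ satisfying \eqref{e:R}. Then, for some $A\in\mathcal A$, they do not converge weakly.
\end{proposition}
\begin{proof}
Call a finite set $G\subset X^2$ \emph{strict} if $\scal{a-a'}{u-u'}>0$ for all distinct $(a,u),(a',u')\in G$. For $\gamma>0$, the map $a+\gamma u\mapsto a-\gamma u$ defined by such a set has Lipschitz constant less than $1$. By Kirszbraun's theorem it extends to $X$ with the same constant. So, if $x$ is not of the form $a+\gamma u$ with $(a,u)\in G$, then the set of $a$ for which $G\cup\{(a,(x-a)/\gamma)\}$ is strict is nonempty. It is also open.

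We answer the queries while building a strict set $G$, initially $\{(0,0)\}$. We keep the vectors $P_{V^\perp}a$, for $(a,u)\in G\smallsetminus\{(0,0)\}$, linearly independent. The construction runs in phases whose target $\lambda$ alternates between $1/4$ and $3/4$. A phase ends at its first output $z$ with $|\scal zr-\lambda|<1/8$.

At the start of a phase, use the linear independence to choose $y\in V^\perp$ with $\scal ya>0$ for all $(a,u)\in G\smallsetminus\{(0,0)\}$. Put $g(y):=(\lambda r,(1-\lambda)r-y)$. After multiplying $y$ by a large number, $G\cup\{g(y)\}$ is strict; the inequality with $(0,0)$ is $\lambda(1-\lambda)>0$.

Let $(\gamma,x)$ be the $n$th query. If $x=a+\gamma u$ with $(a,u)\in G$, answer $a$. Otherwise, move $y$ within $V^\perp$ by at most $2^{-n}$, preserving strictness, so that $x\neq\lambda r+\gamma((1-\lambda)r-y)$. By the first paragraph, there is a point $a$ outside the span of $r$ and the earlier answers such that $G\cup\{g(y),(a,(x-a)/\gamma)\}$ is strict. Add $(a,(x-a)/\gamma)$ to $G$ and answer $a$.

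Let $G_\infty$ be the union of all the sets $G$. If some phase never ends, its vectors $y$ tend to some $\bar y\in V^\perp$, and $G_\infty\cup\{g(\bar y)\}$ is monotone. A maximally monotone extension $A$ belongs to $\mathcal A$, agrees with every answer, and satisfies $J_{A+B}(r)=\lambda r$. By hypothesis the phase must then end, a contradiction. So every phase ends. For any maximally monotone extension $A$ of $G_\infty$, the number $\scal zr$ is then below $3/8$ for infinitely many outputs $z$ and above $5/8$ for infinitely many others.
\end{proof}

Third, the rates in Theorem~\ref{t:main}\ref{t:rate} for $s<1$ cannot be improved by any method that forms linear combinations of resolvent values. The proof is a variant of the usual chain construction. From here on, the \emph{standard parameters} are $\alpha=\beta=\tau=0$, $\omega=\sigma=1$, $r_A=r$, and $r_B=0$.

\begin{proposition}[optimality of the rates]\label{p:lower}
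Let $0<s<1$. There are closed subspaces $C,D$ of a Hilbert space and a point $r$ such that \eqref{e:source} holds for $(A,B)=(N_C,N_D)$, the standard parameters, and $p=P_{C\cap D}r$, and such that the following is true. If $n\geq1$, $z_0=r$, and each $z_j$, $1\leq j\leq n$, is the projection onto $C$ or $D$ of a point of $\operatorname{span}\{z_0,\dots,z_{j-1}\}$, then
\[
\dist\big(p,\operatorname{span}\{z_0,\dots,z_n\}\big)\geq\tfrac13(2n)^{-s}.
\]
\end{proposition}
\begin{proof}
Take the Hilbert direct sum of the blocks $\RR^{3m}$, $m=1,2,4,\dots$. In each block, define $C$ by the equations $\xi_j=\xi_{j+1}$ with $j$ odd, and $D$ by those with $j$ even. Let $r$ equal $m^{-s-1/2}$ in the first $m$ coordinates and $0$ in the others. Then $p$ equals $\frac13m^{-s-1/2}$ throughout the block.

A projection increases the last nonzero index in a block by at most one. So, in the block with $n\leq m<2n$, all $z_j$ vanish in the last $m$ coordinates, where $p$ has norm $m^{-s}/3$. This proves the lower bound.

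In each block, write $r-p=\sum_{j<3m}c_j(\mathbf e_j-\mathbf e_{j+1})$ in terms of the unit vectors $\mathbf e_j$. The $c_j$ are the partial sums of $r-p$, so $|c_j|\leq m^{1/2-s}$. The sum $w^{(m)}$ of the terms with $j$ even lies in $D^\perp$ and has norm at most $\sqrt3\,m^{1-s}$. The other terms lie in $C^\perp$. Given $t\in\left]0,1\right]$, define a quadruple blockwise by $(p,-w^{(m)},p,w^{(m)})$ if $m\leq1/t$ and by $(0,-r,0,0)$ otherwise. Then $d=0$, and summing geometric series shows that $\|e\|$, $\|a-p\|$, and $t\|v\|$ are $O(t^s)$. Now \eqref{e:EB} gives \eqref{e:source}.
\end{proof}

\section{Applications}\label{s:appl}

We now verify the condition of Theorem~\ref{t:main}\ref{t:iff} in three situations without a constraint qualification. Call $f$ \emph{$\alpha$-convex} if $f_0:=f-\frac\alpha2\|\cdot\|^2$ is convex. Its Fr\'echet subdifferential is then $\widehat\partial f=\partial f_0+\alpha\Id$. The first corollary removes the range condition from the corresponding application in \cite{DP20}. For convex functions, the Dykstra-like method of \cite{BC08} also converges in this generality.

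\begin{corollary}[proximity operator without a sum rule]
Let $f,g\colon X\to\left]-\infty,+\infty\right]$ be lower semicontinuous and respectively $\alpha$- and $\beta$-convex, with $\alpha+\beta>-1/\omega$ and $\dom f\cap\dom g\neq\varnothing$. For $(A,B)=(\widehat\partial f,\widehat\partial g)$ and every $r\in X$, the sequence $(a_k)$ converges strongly to $\prox_{\omega(f+g)}(r)$.
\end{corollary}
\begin{proof}
Let $g_0:=g-\frac\beta2\|\cdot\|^2$. For lower semicontinuous convex functions with intersecting domains, $\partial f_0\vs\partial g_0=\partial(f_0+g_0)$ by \cite{ABT94}. Hence $A\vs B=\widehat\partial(f+g)$, and $J_{\omega(A\vs B)}(r)$ is the unique minimizer of the strongly convex function $f+g+\frac1{2\omega}\|\cdot-r\|^2$. Apply Theorem~\ref{t:main}\ref{t:iff}.
\end{proof}

When $F=0$, the next result computes $P_{C\cap D}r$ from $P_C$ and $P_D$.

\begin{corollary}[best approximation and variational inequalities over an intersection]
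Let $C,D$ be closed convex sets with $C\cap D\neq\varnothing$, let $F\colon X\to X$ be continuous and monotone, and let $r\in X$. For $(A,B)=(F+N_C,N_D)$ and the standard parameters, $(a_k)$ converges strongly to $p:=J_{F+N_{C\cap D}}(r)$. If, for some $K>0$ and $\vartheta\in\left]0,1\right]$,
\[
\dist(x,C\cap D)\leq K\dist(x,D)^\vartheta\quad\text{for all }x\in C\text{ near }p,
\]
then $\|a_k-p\|=O\big(n_k^{-\vartheta/(2-\vartheta)}\big)$.
\end{corollary}
\begin{proof}
Let $z:=r-p-Fp\in N_{C\cap D}p$. We have $r-p_t-Fp_t-w_t\in N_Cp_t$ and $w_t\in N_D(p_t-t^2w_t)$. Testing both inclusions with $p$ and using the monotonicity of $F$, we get
\[
\Phi_t^2:=\|p_t-p\|^2+t^2\|w_t\|^2\leq\scal z{p_t-p}.
\]
Thus $\Phi_t\leq\|z\|$ and $\dist(p_t,D)\leq t\Phi_t\to0$. All weak cluster points of $p_t$ therefore lie in $C\cap D$, so $\limsup\scal z{p_t-p}\leq0$ and $\Phi_t\to0$. Proposition~\ref{p:path}\ref{p:var} and Theorem~\ref{t:main}\ref{t:iff} give the convergence. Under the error bound, for small $t$,
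\[
\Phi_t^2\leq\|z\|\dist(p_t,C\cap D)\leq K\|z\|(t\Phi_t)^\vartheta,
\]
so \eqref{e:source} holds with $s=\vartheta/(2-\vartheta)$.
\end{proof}

We end with a problem in which $r$ lies outside the closure of the range and the limit is not even in $\dom A$.

\begin{example}[transport with outflow]\label{ex:transport}
Let $X=L^2(\RR)$, let $A$ be differentiation with domain $H^1(\RR)$, and let $B=N_V$, where $V$ consists of the functions vanishing on $\left]0,+\infty\right[$. Use the standard parameters and take $r\in V$. Define $p(y):=\int_{-\infty}^y\exp(z-y)r(z)\,dz$ for $y\leq0$ and $p(y):=0$ for $y>0$, and suppose that $c:=p(0)\neq0$. The path solves $p_t+p_t'+t^{-2}1_{\{y>0\}}p_t=r$. Hence $p_t(y)=p(y)$ for $y\leq0$ and $p_t(y)=c\exp(-(1+t^{-2})y)$ for $y>0$, which gives
\[
\|p_t-p\|^2=\frac{c^2t^2}{2(1+t^2)}\quad\text{and}\quad t^2\|w_t\|^2=\frac{c^2}{2(1+t^2)}.
\]
By Proposition~\ref{p:path}\ref{p:closure}, $r\notin\overline{\ran}(\Id+A+B)$. Nevertheless $p_t\to p$ and $t^2w_t\to0$, so $(a_k)$ converges strongly to $p$, the solution of $p+p'=r$ on the negative half-line with free outflow at $0$.
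\end{example}

\end{document}
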